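\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The factorization of continuous families of matrices\\ into positive definite factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Ballantine, a matrix with positive determinant is a product of five positive-definite matrices, and so is reached by five successive gradient flows. We determine, up to an absolute additive constant, how many factors are needed when the matrix and its factors depend continuously on $d$ parameters. The parameter space is compact and the family is null-homotopic; the latter condition is necessary, and it is automatic on a cube. For real $n\times n$ matrices with $n\geq3$, the worst-case number lies between $2d/(n-2)+1$ and $2d/(n-2)+7$. For complex matrices with $n\geq2$ it is $d/(n-1)+O(1)$. Five factors still suffice when $n\geq 3d+7$ in the real case and $n\geq4d+7$ in the complex case. The same method shows that the number of unitriangular factors in Vaserstein's theorem on null-homotopic maps into $\mathrm{SL}(n,\C)$ is $d/(n-1)+O(1)$, uniformly in $n\geq2$ and $d$.
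\end{abstract}

\section{Introduction}

Five positive factors\footnote{`Positive' means symmetric, or Hermitian, and positive-definite. The conjugate transpose is denoted by $*$.} are enough to express any real or complex square matrix with positive determinant, whatever its size \cite{Bal68,Bal70}. Abdelgalil and Georgiou \cite{AG25} interpreted this theorem of Ballantine through optimal transport. A positive matrix is the state transition matrix of a linear gradient flow, so a factorization is a schedule of quadratic potentials. They showed that in the plane every factor after the first two contributes a rotation which can approach, but not attain, a quarter turn. They have since proved a factorization theorem for diffeomorphisms \cite{AG26}.

In control one needs more than a schedule for a single target. The target varies with the specifications, and the schedule should vary continuously with it. No rule can do this for all targets at once, since the positive cone is contractible and the matrices of positive determinant are not; see \cite{AG24} for the corresponding obstruction to feedback laws. Suppose, then, that the target $A(x)$ depends on a point $x$ of a compact $d$-dimensional space, and that $x\mapsto A(x)$ is null-homotopic, as it always is on a cube. How many factors does a \emph{continuous} factorization $A(x)=P_1(x)\cdots P_k(x)$ require? We denote the worst-case number for $n\times n$ matrices by $\cN_\R(n,d)$ or $\cN_\C(n,d)$.

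Phillips \cite{Phi96} studied this question over $\C$, along with several related ones, continuing \cite{Phi94}. He obtained an absolute upper bound when $n$ is large compared with $d$, and a lower bound of order $d/n^2$. There is an older question of the same kind for unitriangular factors. Vaserstein \cite{Vas88} proved that a null-homotopic $d$-parameter family in $\mathrm{SL}(n,\C)$ is a product of a bounded number $\cV(n,d)$ of them. His theorem is the topological input to the solution of Gromov's holomorphic factorization problem \cite{IK12}. Six unitriangular factors suffice for $n$ large \cite{DV88}, and the lower bounds known to us are again of order $d/n^2$ \cite{Bru18}. The recent survey \cite{HK25} records no value other than $\cV(n,1)=4$.

We determine all three numbers to within an absolute additive constant. For $d\geq1$,
\begin{align}
2\Big\lceil \frac{d}{n-2}\Big\rceil+1\ &\leq\ \cN_\R(n,d)\ \leq\ 2\Big\lfloor \frac{d}{n-2}\Big\rfloor+7, && n\geq3,\label{eq:real}\\
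2\Big\lceil \frac{d}{2n-2}\Big\rceil+1\ &\leq\ \cN_\C(n,d)\ \leq\ 2\Big\lceil \frac{d}{2n-2}\Big\rceil+7, && n\geq2,\label{eq:complex}\\
2\Big\lceil \frac{d}{2n-2}\Big\rceil+2\ &\leq\ \ \cV(n,d)\ \ \leq\ 2\Big\lceil \frac{d}{2n-2}\Big\rceil+6, && n\geq2.\label{eq:vas}
\end{align}
The true scale is therefore $d/n$ rather than $d/n^2$. In the real case, every $n-2$ parameters cost two more factors. The lower bounds already hold on the cube $[0,1]^d$. We also show that Ballantine's five factors can be chosen continuously when $n\geq3d+7$ (real) or $n\geq4d+7$ (complex). By \eqref{eq:real} and \eqref{eq:complex}, a linear restriction of this kind is necessary.

The quarter turn of \cite{AG25} governs both sides of these estimates. A positive factor turns each vector by less than $\pi/2$, so a short factorization gives a family of short paths on a sphere. The cohomology of the loop space limits such families. Conversely, we show that a rotation by less than $\pi/2$ costs only one additional factor, in any dimension and without a choice of invariant planes. It remains to shorten a family of paths of rotations in the operator norm. We do this with a discrete heat flow, which satisfies a maximum principle for that norm and whose long equilibria are very unstable. The index count goes back to Bott \cite{Bot56}. Bounds on the size of a homotopy in terms of the dimension of its domain, in particular for maps into spheres, originate with Calder, Siegel and Williams \cite{CS80,CSW82}.

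Section \ref{sec:2} relates positive factors to triangular ones and to rotations by acute angles. Section \ref{sec:3} estimates the rotation that a $d$-parameter family requires. Section \ref{sec:4} proves \eqref{eq:real}--\eqref{eq:vas}, Section \ref{sec:5} treats five factors, and Section \ref{sec:6} lists what is left open.

\section{Positive, triangular and acute factors}\label{sec:2}

\subsection{Families of matrices}

Let $\F$ be $\R$ or $\C$, and set
\[
\beta=\dim_\R\F,\qquad \nu=\beta n-2,
\]
so that the unit sphere of $\F^n$ has dimension $\nu+1$. The distance on this sphere is $\angle(v,w)=\arccos\re\langle v,w\rangle$. Let $G_n$ be the group of $n\times n$ matrices over $\F$ with positive determinant, and let $K_n$ be $\mathrm{SO}(n)$ or $\mathrm{SU}(n)$, respectively.

Throughout, $X$ is a compact Hausdorff space of covering dimension at most $d$, where $d\geq1$. A \emph{family} is a continuous matrix-valued map on $X$. We write $\cP_k$ for the set of products of $k$ positive families; clearly $\cP_k\subset\cP_{k+1}$. The positive cone is convex, so every member of $\cP_k$ is null-homotopic in $G_n$.

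The number $\cN_\F(n,d)$ is the least $k$ such that, for every $X$, all null-homotopic families in $G_n$ lie in $\cP_k$. The number $\cV(n,d)$ is defined in the same way, for null-homotopic families in $\mathrm{SL}(n,\C)$ and alternately lower and upper unitriangular factors.

We use two standard facts.
\begin{itemize}
\item[(F1)] Let $\mathcal Z$ be a countable union of $C^1$ submanifolds of codimension greater than $d$ in a Euclidean space. Every map of $X$ into that space is a uniform limit of maps that avoid $\mathcal Z$.
\item[(F2)] Every map of $X$ into a $d$-connected space of CW homotopy type is null-homotopic.
\end{itemize}
Both follow by passing to the nerve of a fine cover of order at most $d+1$. For (F1), this gives an approximation with values in finitely many simplices of dimension at most $d$, and almost every translate of these misses $\mathcal Z$.

\subsection{From triangular to positive factors}

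Sourour \cite{Sou86} derived Ballantine's theorem from the fact that a triangular matrix with distinct positive eigenvalues is a product of two positive matrices. For sharp estimates we need each further triangular factor to cost just one positive factor.

\begin{lemma}\label{lem:alg} The following hold.
\begin{itemize}
\item[i)] Let $A\in\cP_k$ and let $T$ be an invertible family. Then $TAT^{-1}\in\cP_k$ if $k$ is even, and $TAT^*\in\cP_k$ if $k$ is odd.
\item[ii)] A product of $m\geq2$ alternately lower and upper triangular families with positive diagonals lies in $\cP_{m+1}$.
\item[iii)] A diagonal family $\Delta$ with $\det\Delta=1$ has the form $L_1U_1L_2U_2$, where the $L_i$ are lower and the $U_i$ upper unitriangular families.
\end{itemize}
\end{lemma}

\begin{pf}
i) Replace the factors $P_i$ alternately by $TP_iT^*$ and $T^{-*}P_iT^{-1}$.

ii) Let the product be $B_1\cdots B_m$. For any positive diagonal family $D$,
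\begin{equation}\label{eq:peel}
B_{m-1}B_m=\big(B_{m-1}D^{-1}B_m^{-*}\big)\big(B_m^*DB_m\big).
\end{equation}
The second bracket is positive. The first is triangular of the same type as $B_{m-1}$, with positive diagonal. After $m-1$ applications of \eqref{eq:peel} we have one triangular family $B$ followed by $m-1$ positive ones. In the last application choose $D$ so that the diagonal of $B$ is $\Lambda=\diag(1,2,\ldots,n)$. Then $B=T\Lambda T^{-1}$, with $T$ unitriangular and polynomial in the entries of $B$. Hence $B=(TT^*)(T^{-*}\Lambda T^{-1})\in\cP_2$.

iii) Let $a_0=1,a_1,\ldots,a_n=1$ be the leading principal minors of $\Delta$, and put $c_j=(a_j-1)/a_{j-1}$. With $E_{ij}$ the matrix units, let
\[
U=I+\sum_{j<n}E_{j,j+1},\qquad L=I+\sum_{j<n}c_jE_{j+1,j}.
\]
The leading minors $b_j$ of the tridiagonal matrix $UL$ satisfy $b_0=1$, $b_1=1+c_1$ and $b_j=(1+c_j)b_{j-1}-c_{j-1}b_{j-2}$. So $b_j=1+c_jb_{j-1}$, and $b_j=a_j$ by induction. Gaussian elimination gives $UL=L'\Delta U'$ with unitriangular families $L',U'$, that is, $\Delta=(L')^{-1}UL(U')^{-1}$.
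\end{pf}

\subsection{Acute rotations}

We call $W\in K_n$ \emph{acute} if there is a scalar $c$ of modulus one such that
\[
\angle(v,cWv)<\pi/2\quad\mbox{for all unit vectors }v.
\]
For $\mathrm{SO}(n)$ and $\mathrm{SU}(2)$ we require $c=1$. A family is acute if each of its values is.

\begin{lemma}\label{lem:acute}
Let $A=W_1\cdots W_kR$, where $k$ is odd, the families $W_i$ are acute, and $R$ is an upper triangular family with positive diagonal. Then $A$ is a product of $k+1$ alternately lower and upper triangular families, beginning with a lower one. If $\F=\R$ their diagonals are positive, and $A\in\cP_{k+2}$.
\end{lemma}

\begin{pf}
The Hermitian part of $cW_i$ is positive, and so is that of each principal submatrix. Thus all principal minors of $W_i$ are nonzero, and they are positive if $\F=\R$. Gaussian elimination from either corner factors $W_i$ continuously, both as lower times upper and as upper times lower. Use the first form for odd $i$ and the second for even $i$, and merge adjacent factors of the same type. The last assertion follows from Lemma \ref{lem:alg}.ii).
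\end{pf}

\section{Rotational displacement in families}\label{sec:3}

In this section $\nu\geq1$. That is, $n\geq3$ in the real case and $n\geq2$ in the complex case.

\subsection{Shortening a family of polygons}

Let $\mathfrak k$ be the Lie algebra of $K_n$. For $H\in\mathfrak k$, let $|H|$ be half the difference between the largest and smallest eigenvalues of the Hermitian matrix $-\ii H$. This is a norm on $\mathfrak k$. It equals the operator norm in the real case and is at least half of it in the complex case. Centering the spectrum, we find for $|H|\leq\pi$ a scalar $c$ of modulus one with
\begin{equation}\label{eq:angle}
\angle(v,ce^Hv)\leq|H|\quad\mbox{for all unit vectors }v.
\end{equation}
For $\mathrm{SO}(n)$ and $\mathrm{SU}(2)$ the spectrum is symmetric, and $c=1$.

Fix an integer $J\geq2$ and let
\[
\mathcal D=\{(H_1,\ldots,H_J)\in\mathfrak k^J~:~|H_i|<\pi/4\mbox{ for all }i\},\qquad \mu=J\max_i|H_i|.
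\]
A point of $\mathcal D$ is a geodesic polygon with vertices $g_0=I$ and $g_i=g_{i-1}e^{H_i}$. The vertices identify $\mathcal D$ analytically with an open subset of $K_n^J$. Consider the flow
\begin{equation}\label{eq:flow}
\dot g_i=g_i(H_{i+1}-H_i)\quad(1\leq i<J),\qquad \dot g_J=0.
\end{equation}
For a fixed endpoint $g_J$, this is gradient descent for the energy $\frac12\sum_i\|H_i\|_{\rm F}^2$, in the bi-invariant metric given by the Frobenius norm. Its equilibria are the points $H_1=\cdots=H_J=H/J$, at which $\mu=|H|$. For an integer $r\geq1$, put
\[
\iota(r)=\nu(r-1)\ \mbox{ if }\F=\R,\qquad \iota(r)=\nu(r-1)+2\ \mbox{ if }\F=\C.
\]

\begin{lemma}\label{lem:flow} The flow \eqref{eq:flow} has the following properties.
\begin{itemize}
\item[i)] The function $\mu$ does not increase along trajectories.
\item[ii)] Every trajectory exists for all $t\geq0$ and converges to an equilibrium.
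\item[iii)] At an equilibrium with $|H|>r\pi$, the linearization has at least $\iota(r)$ positive eigenvalues, counted with multiplicity.
\end{itemize}
\end{lemma}

\begin{pf}
i) Trajectories are analytic in $t$. By Rellich's theorem, the eigenvalues $\theta_{ia}(t)$ of $-\ii H_i(t)$ and corresponding unit eigenvectors $v_{ia}(t)\in\C^n$ can be chosen analytically. Put $\xi_i=g_i^{-1}\dot g_i$ and $W=e^{H_i}=g_{i-1}^{-1}g_i$. Then $W^{-1}\dot W=\xi_i-W^{-1}\xi_{i-1}W$. Since $v_{ia}$ is an eigenvector of $W$,
\[
\dot\theta_{ia}=\langle-\ii(\xi_i-\xi_{i-1})v_{ia},v_{ia}\rangle=\sum_{j}\big(\langle-\ii H_jv_{ia},v_{ia}\rangle-\theta_{ia}\big),
\]
where $j$ runs over the neighbors $i\pm1$ that lie in $\{1,\ldots,J\}$. Therefore
\[
\frac{d}{dt}(\theta_{ia}-\theta_{ib})\leq\sum_j\big(2|H_j|-(\theta_{ia}-\theta_{ib})\big).
\]
Now $2\mu/J$ is the maximum of the finitely many functions $\theta_{ia}-\theta_{ib}$. Each has a nonpositive derivative whenever it attains the maximum, which proves the claim.

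ii) By i), a trajectory stays in a compact subset of $\mathcal D$. Such a trajectory of an analytic gradient flow converges, by \L ojasiewicz's theorem \cite{Loj84}.

iii) The number in question is the index of the Hessian of the energy with $g_J$ fixed. We compute it as in \cite[\S\S16, 21]{Mil63}. The curvature operator along $e^{tH}$ is $-\frac14\mathrm{ad}_H^2$. Decompose $\mathfrak k$ into the kernel of $\mathrm{ad}_H$ and planes on which $\mathrm{ad}_H$ has eigenvalues $\pm\ii\alpha$, with \emph{frequency} $\alpha>0$. Put $\tau=\alpha/(2J)<\pi/4$. In a parallel frame, such a plane contributes to the Hessian the form
\[
\frac{\tau}{\sin\tau}\sum_{i=1}^J\Big(\big(\|z_{i-1}\|^2+\|z_i\|^2\big)\cos\tau-2\langle z_{i-1},z_i\rangle\Big),\qquad z_i\in\R^2,\quad z_0=z_J=0.
\]
Its eigenvalues are double, and they are positive multiples of $\cos\tau-\cos(m\pi/J)$ for $1\leq m<J$. So the plane contributes $2\kappa(\alpha)$ to the index, where $\kappa(\alpha)=\#\{m\geq1:2\pi m<\alpha\}$. Since $\alpha\leq2\pi(\kappa(\alpha)+1)$ for all $\alpha\geq0$,
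\begin{equation}\label{eq:pair}
\alpha+\alpha'>2\pi r\quad\Longrightarrow\quad\kappa(\alpha)+\kappa(\alpha')\geq r-1.
\end{equation}

In the real case let $h_1\geq\cdots\geq h_{\lfloor n/2\rfloor}\geq0$ be the rotation angles of $H$, so that $h_1>r\pi$. The frequencies include $h_1+h_j$ and $h_1-h_j$ for each $j\geq2$. By \eqref{eq:pair}, each such pair contributes at least $2(r-1)$. For odd $n$ there is also the frequency $h_1$, which contributes at least $r-1$, by \eqref{eq:pair} with $\alpha=\alpha'=h_1$. The total is at least $(n-2)(r-1)$.

In the complex case let $h_1\geq\cdots\geq h_n$ be the eigenvalues of $-\ii H$. The frequency $h_1-h_n>2\pi r$ contributes at least $2r$. For $1<j<n$, the pair $h_1-h_j$, $h_j-h_n$ contributes at least $2(r-1)$. The total is at least $(2n-2)(r-1)+2$.
\end{pf}

The next argument uses center-stable manifolds in the way that \cite{LSJR16} does to show that gradient descent avoids saddle points. Here we keep track of their codimension.

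\begin{prop}\label{prop:upper}
If $d<\iota(r)$, every null-homotopic family $\Theta:X\to K_n$ is a product of $2r+1$ acute families.
\end{prop}

\begin{pf}
Let $k=2r+1$, and choose $\delta>0$ with $r\pi/k+2\delta<\pi/2$. Subdivide a homotopy from $I$ to $\Theta$ into $J$ steps, where $J$ is a large multiple of $k$. This gives a map $X\to\mathcal D$ with endpoint $g_J=\Theta$.

Call an equilibrium \emph{long} if $|H|>r\pi$. The time-one map $\phi$ of \eqref{eq:flow} is a diffeomorphism of $\mathcal D$ onto an open subset of $\mathcal D$. By the center-stable manifold theorem \cite[Theorem III.7]{Shu87}, each equilibrium has an open neighborhood such that the points whose forward $\phi$-orbits stay in it lie on one $C^1$ submanifold. The codimension of this submanifold is the number of expanding eigenvalues. For a long equilibrium it exceeds $d$, by Lemma \ref{lem:flow}.iii).

Countably many of these neighborhoods cover the long equilibria. Take the preimages of the corresponding submanifolds under the iterates of $\phi$. Their union $\mathcal Z$ is a countable union of submanifolds of codimension greater than $d$, and it contains every point that converges to a long equilibrium.

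By (F1) we may perturb the map $X\to\mathcal D$ so that it avoids $\mathcal Z$. We then have $\Theta=g_JE$, where the family $E$ in $K_n$ turns every vector by less than $\delta$. The flow does not change $g_J$. By Lemma \ref{lem:flow}.i) and ii), the open subsets of $X$ on which $\mu<r\pi+k\delta$ at time $t$ increase with $t$ and cover $X$. By compactness, one of them is all of $X$.

At that time, divide the factors of
\[
\Theta=e^{H_1}\cdots e^{H_J}E
\]
into $k$ consecutive groups of $J/k$ exponentials, and attach $E$ to the last group. In each group $\sum|H_i|<r\pi/k+\delta$. By \eqref{eq:angle} and the triangle inequality on the sphere, the product of each group is acute.
\end{pf}

\subsection{A family that cannot be shortened}

For the converse we follow only the first basis vector $e$. A factorization supplies its own null-homotopy, over which we have no control. We deal with this by traversing the same family of loops several times.

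\begin{prop}\label{prop:lower}
Let $q=\lceil d/\nu\rceil$. There is a family $\Theta:[0,1]^d\to K_n$ for which no continuous unit vectors $v_0(x),\ldots,v_{2q}(x)$ satisfy
\begin{equation}\label{eq:chain}
v_0=e,\qquad v_{2q}=\Theta e,\qquad\angle(v_{i-1},v_i)<\pi/2\quad(1\leq i\leq2q).
\end{equation}
\end{prop}

\begin{pf}
Let $\mathbb S=S^{\nu+1}$ be the unit sphere and $p=(-1)^qe$. If $q=1$, any constant $\Theta$ with $\Theta e=-e$ will do. Assume then that $s=q-1\geq1$, and note that $s\nu+1\leq d$.

\emph{Construction.} Let $\Omega$ be the space of loops in $\mathbb S$ based at $p$. Its rational cohomology is
\[
\mathbb Q[a]\ \mbox{ for even }\nu,\qquad\Lambda[a]\otimes\mathbb Q[b]\ \mbox{ for odd }\nu,
\]
with $\deg a=\nu$ and $\deg b=2\nu$. Each generator pulls back nontrivially under some map from the sphere of its degree into $\Omega$; see \cite[\S16]{FHT01}. Let $\omega$ be the nonzero monomial of degree $s\nu$. Let $Y$ be a product of spheres, with one sphere of the appropriate dimension for each factor of $\omega$. Concatenating the corresponding maps gives $\lambda:Y\to\Omega$.

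For maps from $Y$, the pullback of a generator is additive under concatenation. Indeed, for degree reasons the only possible correction occurs for $b$, and it is a product of two classes in $H^\nu(Y)$. For odd $\nu$ all such products vanish, since $Y$ has at most one factor $S^\nu$. In particular, $\lambda^*a$ and $\lambda^*b$ are nonzero multiples of the sum of the fundamental classes of the spheres assigned to them. Hence
\begin{equation}\label{eq:lead}
\langle\lambda^*\omega,[Y]\rangle\neq0.
\end{equation}

Define $f:Y\times[0,s]\to\mathbb S$ by $f(y,t)=\lambda(y)(t\bmod1)$. It is constant for $t=0$, so it is null-homotopic. A product of spheres embeds as a two-sided hypersurface of Euclidean space, so $Y\times[0,s]$ embeds in $[0,1]^d$. By homotopy extension, $f$ extends to the cube. Since the cube is contractible, the extension lifts through the bundle $K_n\to\mathbb S$ to a family $\Theta$ with $\Theta e=f$.

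\emph{Obstruction.} Suppose that \eqref{eq:chain} holds, and join consecutive vectors by shortest arcs. We obtain a continuous family of paths $\eta(y,t)$ from $e$ to $f(y,t)$. By compactness, their lengths are at most $q\pi-3\epsilon$ for some small $\epsilon>0$. For $m=0,\ldots,s$ the paths $\eta_m=\eta(\cdot,m)$ end at $p$. Prefixing a fixed path from $p$ to $e$, we may regard $\eta_m$ as a map into $\Omega$.

Following $\eta(y,t)$ and then $f(y,\cdot)$ over $[t,m]$ gives a homotopy between $\eta_m$ and the concatenation of $\eta_0$ with $m$ copies of $\lambda$. Thus $\eta_m^*a=\eta_0^*a+m\lambda^*a$, and likewise for $b$. It follows that $\langle\eta_m^*\omega,[Y]\rangle$ is a polynomial in $m$ of degree at most $s$, with leading coefficient \eqref{eq:lead}. It cannot vanish at all of $0,\ldots,s$.

On the other hand, extend the paths $\eta_m$ by a fixed arc to a point $p'$ at distance $\epsilon$ from $p$, and parametrize them at constant speed. They now run from $e$ to the nonconjugate point $p'$, with energy at most $(q\pi-2\epsilon)^2$. The space of all such paths has the homotopy type of a CW complex with one cell for each geodesic in it, of dimension equal to the index \cite[Theorem 16.3]{Mil63}.

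The geodesics from $e$ to $p'$ have lengths $j\pi\pm\epsilon$ with $j\equiv q\pmod2$. Those that occur therefore have length at most $(q-2)\pi+\epsilon$. Conjugate points lie at the multiples of $\pi$ and have multiplicity $\nu$, so every index is at most $(q-2)\nu<s\nu$. Hence $\eta_m^*\omega=0$ for every $m$, a contradiction.
\end{pf}

\section{Factorization into continuous factors}\label{sec:4}

Gram--Schmidt orthogonalization writes a family $A$ in $G_n$ as
\begin{equation}\label{eq:qr}
A=\Theta R,
\end{equation}
where $\Theta$ is a family in $K_n$ and $R$ is upper triangular with positive diagonal. If $A$ is null-homotopic, so is $\Theta$. The results of Section \ref{sec:3} now give the main theorem.

\begin{thm}\label{thm:pos} Let $d\geq1$.
\begin{itemize}
\item[a)] For $n\geq3$, $\quad 2\lceil d/(n-2)\rceil+1\leq\cN_\R(n,d)\leq2\lfloor d/(n-2)\rfloor+7$.
\item[b)] For $n\geq2$, $\quad 2\lceil d/(2n-2)\rceil+1\leq\cN_\C(n,d)\leq2\lceil d/(2n-2)\rceil+7$.
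\item[c)] $\cN_\R(2,d)=\infty$.
\end{itemize}
The lower bounds already hold for families in $K_n$ over $[0,1]^d$.
\end{thm}

\begin{pf}
a,b) Let $q=\lceil d/\nu\rceil$. Suppose that the family $\Theta$ of Proposition \ref{prop:lower} were a product $P_{2q}\cdots P_1$ of positive families. Since $\langle Pv,v\rangle>0$ for positive $P$, the normalizations of $P_i\cdots P_1e$ would satisfy \eqref{eq:chain}. This proves both lower bounds.

For the real upper bound take $r=\lfloor d/\nu\rfloor+2$, so that $\iota(r)>d$. Then \eqref{eq:qr}, Proposition \ref{prop:upper} and Lemma \ref{lem:acute} give $A\in\cP_{2r+3}$.

In the complex case we may assume $\det A=1$, after dividing by a positive function. Take $r=q+1$. The same three steps express $A$ through $2q+4$ triangular families. Diagonal matrices normalize both unitriangular groups, so
\begin{equation}\label{eq:withdiag}
A=L_1\Delta U_1L_2U_2\cdots L_{q+2}U_{q+2},
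\end{equation}
where the $L_i,U_i$ are unitriangular and $\Delta$ is diagonal with determinant one. Substitute Lemma \ref{lem:alg}.iii) for $\Delta$. Its outer factors merge with $L_1$ and $U_1$, which leaves $2q+6$ unitriangular factors. By Lemma \ref{lem:alg}.ii), $A\in\cP_{2q+7}$.

c) Suppose that the rotation through the angle $t\in[0,T]$ equals $P_k(t)\cdots P_1(t)$. Add up the signed angles through which the successive factors turn $e$. The sum is continuous in $t$, congruent to $t$ modulo $2\pi$, and less than $k\pi/2$ in absolute value. Hence $T<k\pi$, and $T$ is arbitrary.
\end{pf}

\begin{thm}\label{thm:vas}
For $n\geq2$ and $d\geq1$,
\[
2\lceil d/(2n-2)\rceil+2\ \leq\ \cV(n,d)\ \leq\ 2\lceil d/(2n-2)\rceil+6.
\]
The lower bound already holds over $[0,1]^d$. It is exact for $n=2$ and odd $d$, where $\cV(2,d)=d+3$.
\end{thm}

\begin{pf}
The upper bound was obtained from \eqref{eq:withdiag}.

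For the lower bound, suppose that the family $\Theta$ of Proposition \ref{prop:lower} is a product $B_0\cdots B_{2q}$ of alternating unitriangular families. Orthogonalize $B_0\cdots B_i=\Theta_iR_i$, with $\Theta_i$ unitary and $R_i$ triangular of the same type as $B_i$, with positive diagonal. Then $\Theta_0=I$ and $\Theta_{2q}=\Theta$. The unitary matrix
\[
W=\Theta_{i-1}^{-1}\Theta_i=R_{i-1}(B_iR_i^{-1})
\]
is a product of two triangular matrices of opposite types with positive diagonals. Since $W=W^{-*}$, we may take the lower one to come first, and so $\langle We,e\rangle>0$. Thus $v_i=\Theta_ie$ satisfy \eqref{eq:chain}, which is impossible.

Finally let $n=2$ and $d=2r-1$, so that $\iota(r)=2r>d$. Proposition \ref{prop:upper} and Lemma \ref{lem:acute} give
\[
A=L_1U_1\cdots L_{r+1}U_{r+1}\diag(e^\psi,e^{-\psi}).
\]
The continuous logarithm $\psi$ exists because the pivots of an acute element of $\mathrm{SU}(2)$ have positive real parts. Let $z_i$ be the off-diagonal entry of $U_i$. By (F1), we can perturb $(z_1,\ldots,z_r):X\to\C^r$ so that it has no zeros. We absorb the error by refactoring the product of the last three factors, whose $(1,1)$-entry stays close to $e^\psi$.

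Take a partition of unity $\rho_1,\ldots,\rho_r$ with $\rho_i$ supported in $\{z_i\neq0\}$. Split $\psi=\sum\rho_i\psi$, and move the $i$th diagonal factor next to $U_i$. This only rescales off-diagonal entries, and it replaces $U_i$ by
\[
\begin{bmatrix}a&z\\0&a^{-1}\end{bmatrix}=
\begin{bmatrix}1&0\\(a^{-1}-1)/z&1\end{bmatrix}
\begin{bmatrix}1&z\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\(a-1)/z&1\end{bmatrix},\qquad a=e^{\rho_i\psi}.
\]
Since $a=1$ near the zeros of $z$, the quotients extend continuously by zero. The outer factors merge with $L_i$ and $L_{i+1}$, leaving $2r+2=d+3$ factors.
\end{pf}

\begin{remark}\normalfont
Vaserstein's theorem allows any normal space $X$ of dimension at most $d$. The upper bounds in \eqref{eq:real}--\eqref{eq:vas} hold in that generality. The group $K_n$ is compact and has finite fundamental group. By the theorem of Calder and Siegel \cite{CS78}, a null-homotopic $\Theta:X\to K_n$ therefore has a null-homotopic extension to the Stone--\v Cech compactification, whose dimension is that of $X$. Apply Proposition \ref{prop:upper} there. The remaining steps are pointwise formulas.
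\end{remark}

\section{Five factors for large matrices}\label{sec:5}

When $n$ is large compared with $d$, there is room to carry out two halves of a factorization side by side. The method combines Sourour's elimination with prescribed pivots \cite{Sou86} and a stable range reduction of the kind used by Dennis and Vaserstein \cite{DV88}. Theorem \ref{thm:pos} is what makes the resulting range linear in $d$.

\begin{lemma}\label{lem:ldu}
Let $B=L\diag(Y_1,\ldots,Y_m)U$, where $L$ and $U$ are block lower and block upper unitriangular families. If $j\geq2$ and every $Y_i\in\cP_{2j}$, then $B\in\cP_{2j}$.
\end{lemma}

\begin{pf}
Write $Y_i=M_iC_iM_i'$ with $M_i,M_i'\in\cP_2$ and $C_i\in\cP_{2j-4}$, where $\cP_0=\{I\}$. For $c>0$,
\[
B=\big(L\diag(c^iM_i)\big)\,\diag(C_i)\,\big(\diag(c^{-i}M_i')U\big).
\]
The spectra of the $M_i$ and $M_i'$ lie in a compact subset of $(0,\infty)$. So for large $c$, the diagonal blocks of each outer bracket have pairwise disjoint spectra at every point. The associated Sylvester equations have unique solutions, which make each bracket continuously similar to its block diagonal. By Lemma \ref{lem:alg}.i), both brackets lie in $\cP_2$.
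\end{pf}

\begin{lemma}\label{lem:half}
Suppose that $\beta p\geq d+2$, $\beta(n-2p+1)\geq d+2$ and $j\geq2$. If $\cN_\F(p,d)\leq4j$, then $\cN_\F(n,d)\leq2j+1$.
\end{lemma}

\begin{pf}
For a partition into two blocks, write
\[
E^+(z)=\begin{bmatrix}I&z\\0&I\end{bmatrix},\qquad E^-(t)=\begin{bmatrix}I&0\\t&I\end{bmatrix}.
\]
We begin with an observation. Let the blocks have sizes $l\leq l'$ with $\beta(l'-l+1)>d$, and let $B$ be an invertible family. Then there are arbitrarily small families $z$ for which the upper right block of $BE^+(z)$ is everywhere surjective. Indeed, the nonsurjective blocks have codimension $\beta(l'-l+1)$, so (F1) gives a nearby family $B'$ with surjective block. Factor the near-identity family $B^{-1}B'$ as $E^+(z)$ times a block lower triangular one. The latter does not affect the rank of the upper right block.

Now let $A$ be a null-homotopic family in $G_n$. By Lemma \ref{lem:alg}.i), we may replace $A$ by $T^*AT$ for any null-homotopic invertible family $T$.

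\emph{Step 1: an invertible corner.} Taking $T=E^+(z)$, we make the upper right $p\times(n-p)$ block $b$ of $A$ surjective. The space of such blocks retracts to a Stiefel manifold, which is $(\beta(n-2p+1)-2)$-connected. By (F2), $b$ is homotopic to the constant $[\,0\ \ I_p\,]$. Lifting this homotopy gives a null-homotopic invertible family $g$ with $bg=[\,0\ \ I_p\,]$. Taking $T=I\oplus g$, we may assume that the upper right $p\times p$ corner of $A$ is $I_p$.

\emph{Step 2: elimination.} Suppose that a family has first block row $[\,a\ \ b\,]$ with $b$ surjective. Multiply it on the right by $E^-(b^*(bb^*)^{-1}(I-a))$, and then on the left by a suitable $E^-(t')$. The result has the form $\left[\begin{smallmatrix}I&b\\0&A'\end{smallmatrix}\right]$.

Apply this to $A$ with a first block of size $p$. Continue on the remainder with first blocks of size one, until a remainder $S$ of size $p$ is left. Before each of these later steps, use the observation to make $b$ nowhere zero; this is possible because $\beta p>d$. The identity
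\[
E^-(t)(I\oplus\tilde U)=(I\oplus\tilde U)E^-(\tilde U^{-1}t)
\]
collects all the small upper triangular corrections next to $A$. We arrive at
\begin{equation}\label{eq:elim}
L_1AUL_2=M(V\oplus I_p),\qquad M=\begin{bmatrix}I_p&0&Z_1\\0&I_{n-2p}&Z_2\\0&0&S\end{bmatrix}.
\end{equation}
Here $L_1,L_2$ are lower, and $U$, $V\oplus I_p$ are upper, block unitriangular for the partition $(p,1,\ldots,1,p)$. The family $U$ can be taken as close to $I$ as we wish. The block $Z_1$ equals the upper right corner of $AU$, so we may assume that it is invertible.

By \eqref{eq:elim}, $\det S>0$ and $I\oplus S$ is null-homotopic in $G_n$. The quotient $K_n/K_p$ is $(\beta(p+1)-2)$-connected, so the homotopy fiber of $G_p\to G_n$ is $d$-connected. The family $S$ lifts to this fiber, and by (F2) it is null-homotopic in $G_p$. Hence $S=S_1S_2$ with $S_1,S_2\in\cP_{2j}$.

\emph{Step 3: moving $S_2$ to the first pivot.} By \eqref{eq:elim}, $AUU^*$ is similar to $LM(V\oplus I_p)$, where $L=L_2^{-1}U^*L_1^{-1}$ is block lower unitriangular. Put
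\[
t=(S_2-I)Z_1^{-1},\qquad E=E^-([\,t\ \ 0\,]V),
\]
the latter for the partition $(n-p,p)$. Then
\[
E^{-1}LM(V\oplus I_p)E=(E^{-1}L)\begin{bmatrix}I+Z_1t&0&Z_1\\Z_2t&I&Z_2\\St&0&S\end{bmatrix}(V\oplus I_p).
\]
Block Gaussian elimination of the middle matrix gives the pivots
\[
I+Z_1t=Z_1S_2Z_1^{-1},\qquad I,\qquad S(I+tZ_1)^{-1}=S_1.
\]
They all lie in $\cP_{2j}$. Lemmas \ref{lem:ldu} and \ref{lem:alg}.i) give $AUU^*\in\cP_{2j}$. Since $(UU^*)^{-1}$ is positive, $A\in\cP_{2j+1}$.
\end{pf}

\begin{thm}\label{thm:five} Let $d\geq1$.
\begin{itemize}
\item[a)] If $n\geq3d+7$, then $\cN_\R(n,d)\leq5$, with equality for even $n$.
\item[b)] If $n\geq4d+7$, then $\cN_\C(n,d)=5$.
\item[c)] If $n\geq2$ and $d>2\nu$, then $\cN_\F(n,d)\geq7$.
\end{itemize}
\end{thm}

\begin{pf}
a) Theorem \ref{thm:pos} gives $\cN_\R(d+3,d)\leq7$. Apply Lemma \ref{lem:half} with $p=d+3$ and $j=2$.

b) Let $h=\lceil d/2\rceil$. Theorem \ref{thm:pos} gives $\cN_\C(h+1,d)\leq9$, so Lemma \ref{lem:half} with $j=3$ gives $\cN_\C(3h+2,d)\leq7$. A second application, with $j=2$, gives $\cN_\C(n,d)\leq5$ for $n\geq7h+4$. Finally, $7h+4\leq4d+7$.

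The equalities in a) and b) come from Ballantine's example. If $\zeta I=MM'$ with $M,M'\in\cP_2$, then comparing the spectra of $M$ and $\zeta(M')^{-1}$ shows that $\zeta>0$. So five factors are needed for $\zeta=-1$ and $\zeta=e^{2\pi\ii/n}$, respectively.

c) This follows from the lower bounds in Theorem \ref{thm:pos}.
\end{pf}

\section{Concluding remarks}\label{sec:6}

A positive matrix has a unique symmetric logarithm, which depends continuously on it. Theorem \ref{thm:pos} therefore counts the stages in a schedule of quadratic potentials that responds continuously to $d$ specifications ranging over a cube. In $\R^n$ with $n\geq3$, the worst case takes $2d/(n-2)+O(1)$ stages, however rapidly the target varies. In the plane no bound exists.

Several questions remain. We have not determined the additive constants in \eqref{eq:real}--\eqref{eq:vas}, apart from the cases in Theorems \ref{thm:vas} and \ref{thm:five}. The largest $d$ for which five real factors suffice is located only between about $n/3$ and $2n$. Finally, our construction does not control the condition numbers of the factors. The trade-off between conditioning and the number of factors, raised in \cite{AG25} for a single matrix, is not addressed here for families.

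\end{document}
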